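# How Far the Bound for Clean Clusters and Clean Splits Can Be Raised

Claude

*Autonomous unpublished manuscript*

A split $A|B$ of $n$ objects is clean if its $(|A|-1)(|B|-1)$ lightest quartets have positive average weight. Call it $m$-clean if this holds with $m$ times as many quartets. We show that, for $1\le m\le n^2$, the largest possible number of $m$-clean splits has order $n\,2^{\Theta(\sqrt m)}$. When $m\to\infty$ and $n/\sqrt m\to\infty$, the maximum is $n\exp((\gamma+o(1))\sqrt m)$, with $\gamma$ given by a variational formula. For unweighted quartets, the setting of hypercleaning, we solve the corresponding variational problem. The constant is then about $2.001$, and it is attained by the quartets of a tree. The same bounds hold for clusters. All $m$-clean splits can be listed in $2^{O(\sqrt m)}n^4$ time. Hence they can be listed in polynomial time exactly when $m=O(\log^2n)$, and the clean splits of a separation weighting can be constructed in optimal $O(n^4)$ time. When $m$ is part of the input, deciding whether an $m$-clean split exists is NP-complete, even for metrics.

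*Key Words:* clean clusters; clean splits; quartets; hypercleaning; tournaments; entropy; lower bounds.

## 1. INTRODUCTION

A conservative tree construction accepts a split only when few quartets speak against it. The more dissent it tolerates, the more splits it accepts. We determine how fast this number can grow.

Buneman's method [7] tolerates no dissent: every quartet of the split must have positive weight. Moulton and Steel [13] ask only that the $n-3$ lightest quartets have positive average weight, and their tree can be computed from a dissimilarity in $O(n^3)$ time [5]. Bryant and Berry [6] raise the number of quartets averaged to $(|A|-1)(|B|-1)$. The resulting **clean splits** are compatible, and they construct them in $O(n^5)$ time. They also define **clean clusters**, using the $|A|-1$ lightest rooted triples. In both cases they observe that a larger bound forfeits the guarantee of compatibility.

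A list of well supported splits remains useful without that guarantee, provided that it is short. This is the idea behind the **hypercleaning** method of Berry et al. [2], which extends quartet cleaning [3] and was developed further by Hu [10]. Given an unweighted set of quartets and an integer $m$, hypercleaning lists the splits with fewer than $m(|A|-1)(|B|-1)/2$ quartet errors. It takes $m^{O(m)}n^{O(1)}$ time, which is polynomial for $m=O(\log n/\log\log n)$. We know of no better published dependence on $m$, either for the time or for the length of the list. Subexponential algorithms exist for minimum quartet inconsistency [12], but their parameter is the total number of errors, which is unrestricted here.

In this paper we multiply the bounds of Bryant and Berry by $m$ and allow arbitrary weights. We prove that the number of accepted clusters or splits can reach order $n\,2^{\Theta(\sqrt m)}$ and no more (Theorem 3.1). For $m\to\infty$ and $n/\sqrt m\to\infty$ we find the constant in the exponent (Theorem 3.2). In the unweighted case the maximum is $n\exp((\gamma_0+o(1))\sqrt m)$, where

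$$\gamma_0=2\sup_{\lambda>0}\sqrt{\lambda\Phi(\lambda)},\qquad \Phi(\lambda)=-\int_0^1\ln\bigl(1-e^{-\lambda(1-s^2)}\bigr)\,ds. \tag{1}$$

Numerically, $\gamma_0\approx2.001$. The extremal examples are quartet sets of trees, so no pattern of errors gives a larger constant than error-free data.

We then give a listing algorithm with running time $2^{O(\sqrt m)}n^4$ (Theorem 3.3). Thus the bound for clean splits can be raised by a factor of order $\log^2n$, and no further, before polynomial time listing becomes impossible. This limit uses no complexity assumption. An NP-completeness result (Theorem 3.4) shows that, for large $m$, the length of the output is not the only obstacle. Table I summarises the results.

**TABLE I.** Bounds for $m$-clean splits, $1\le m\le n^2$

| Quantity | Earlier | This paper |
|---|---|---|
| Maximum number | $m^{O(m)}n^{O(1)}$, unweighted [2] | order $n\,2^{\Theta(\sqrt m)}$ |
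| The same, as $m\to\infty$ and $n/\sqrt m\to\infty$ | | $n\,e^{(\gamma+o(1))\sqrt m}$, with $\gamma_0$ if unweighted |
| Listing time | $m^{O(m)}n^{O(1)}$, unweighted [2] | $2^{O(\sqrt m)}n^4$ |
| Listing time, $m=1$ | $O(n^5)$ [6] | $O(n^4)$ |

Two of our tools come from other areas. Counting sparse cuts of a tournament by integer partitions is due to Fomin and Pilipczuk [8], and locating such cuts in a degree ordering follows Pilipczuk [14]. Conditioning on a few variables to make the others nearly independent is the correlation rounding of [1, 15], which is applied to mean-field bounds in [11]. We prove the forms that we need.

## 2. WEIGHTINGS WITH MANY CLUSTERS

### 2.1. *Definitions*

Let $X$ be a set of $n$ objects and let $m$ be a positive integer. A **cluster** is a set $A\subseteq X$ with $2\le|A|\le n-1$. A **rooted triple** $uv|z$ consists of a pair $\{u,v\}$ and a third element $z$. We write $r(A)$ for the set of triples $uv|z$ with $u,v\in A$ and $z\notin A$. An **isolation weighting** is a real function $w$ on rooted triples with $w(uv|z)+w(uz|v)\le0$ for all distinct $u,v,z$.

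For a finite set $R$ of weighted items, $\operatorname{avmin}(R,k)$ is the average of the $k$ smallest weights. We put $\operatorname{avmin}(R,k)=+\infty$ if $k>|R|$, the convention that makes our upper bounds strongest.

DEFINITION OF $m$-CLEAN CLUSTERS.

(i) A cluster $A$ is **$m$-clean** for an isolation weighting if $\operatorname{avmin}(r(A),m(|A|-1))>0$.

(ii) A **triple set** $R$ contains at most one rooted triple on any three elements. A cluster $A$ is **$m$-clean** for $R$ if $|r(A)-R|<m(|A|-1)/2$.

Let $f(n,m)$ be the maximum number of $m$-clean clusters of an isolation weighting, and $f_0(n,m)$ the maximum for a triple set.

The triples and quartets of [6] may have repeated elements, whereas ours may not. Additional items can only lower avmin, so our upper bounds hold under either convention.

LEMMA 2.1. *We have $\operatorname{avmin}(R,k)>0$ if and only if $\sum_{a\in R}(1-w(a)/t)^+<k$ for some $t>0$. In that case fewer than $k$ items have nonpositive weight.*

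*Proof.* If $k>|R|$ then both conditions hold, the second for large $t$. Otherwise the sum of the $k$ smallest weights is at least $kt-\sum_a(t-w(a))^+$ for every $t$. Equality holds when $t$ is the $k$th smallest weight, and that weight is positive if the sum is. Finally, an item of nonpositive weight has $(1-w(a)/t)^+\ge1$. ∎

We call $(1-w(a)/t)^+$ the **cost** of $a$, and write $\kappa_t(A)$ for the total cost of $r(A)$. Thus $A$ is $m$-clean exactly when

$$\kappa_t(A)<m(|A|-1) \tag{2}$$

for some $t>0$. We identify a triple set with the weighting that is $1$ on its members and $-1$ elsewhere. Definition (ii) is then (2) with $t=1$. Hence $f_0\le f$, and both are nondecreasing in $m$.

### 2.2. *A Family of Examples*

The simplest example already has the right order of growth.

PROPOSITION 2.1. *If $m\le n^2$ then $f_0(n,m)\ge(n/2-2)\,2^{\lfloor\sqrt m/4\rfloor}$.*

*Proof.* Let $X=\{1,\dots,n\}$, and let $R$ consist of the triples $uv|z$ with $z>u,v$. These are the triples of a rooted caterpillar. Put $h=\lfloor\sqrt m/4\rfloor$. For $2\le i\le n-2h-1$ and an $h$-subset $S$ of $\{i+1,\dots,i+2h\}$, let $A=\{1,\dots,i\}\cup S$.

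If $uv|z\in r(A)-R$ and $u<v$, then $i<z<v\le i+2h$. There are at most $h$ choices for each of $z$ and $v$, so $|r(A)-R|\le h^2(|A|-1)$. Hence $A$ is $m$-clean. The number of these clusters is $(n-2h-2)\binom{2h}{h}$, which gives the bound. ∎

To obtain the best constant we choose clusters at random. Suppose that three elements enter a set independently, with probabilities $x_1,x_2,x_3$. The three ways for exactly two of them to enter have probabilities

$$x_1x_2(1-x_3),\qquad x_1x_3(1-x_2),\qquad x_2x_3(1-x_1).$$

Sort these as $p_1\ge p_2\ge p_3$, and put

$$c_0(x_1,x_2,x_3)=2(p_2+p_3),\qquad c(x_1,x_2,x_3)=\min\{2(p_2+p_3),\ p_1+p_2+p_3\}.$$

At $t=1$, the weights $(1,-1,-1)$ have costs $(0,2,2)$ and the weights $(0,0,0)$ have costs $(1,1,1)$. So $c_0$ is the least expected cost using a permutation of the first pattern, and $c$ is the least using either pattern. Both vanish if one argument is $0$ or if two arguments are $1$.

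A **profile** is a finite sequence $x=(x_i)$ in $[0,1]$. Define

$$H(x)=-\sum_i\bigl(x_i\ln x_i+(1-x_i)\ln(1-x_i)\bigr),\qquad M(x)=\sum_ix_i,$$

$$E(x)=\frac16\sum_{i,j,k}c(x_i,x_j,x_k).$$

The last sum is over all ordered triples of indices, with repetition allowed. Define $E_0$ in the same way from $c_0$, and put

$$\gamma=\sup_xH(x)\sqrt{M(x)/E(x)},\qquad\gamma_0=\sup_xH(x)\sqrt{M(x)/E_0(x)}. \tag{3}$$

The suprema are over profiles with $H(x)>0$, for which the denominators are positive.

### 2.3. *Evaluation of the Constants*

THEOREM 2.1. *The constant $\gamma_0$ of* (3) *is given by* (1). *It is finite, and $\gamma_0\le\gamma\le2\gamma_0/\sqrt3$.*

*Proof.* Since $p_1\ge(p_2+p_3)/2$, we have $\frac34c_0\le c\le c_0$. This gives the two inequalities. Since $1-s^2\ge1-s$ on $[0,1]$, we have $\lambda\Phi(\lambda)\le\pi^2/6$, so the expression in (1) is finite.

Take a profile, delete its zero entries, and sort the others in decreasing order. Let $\psi$ be the nondecreasing step function on $[0,1]$ that equals $\psi_i=(1-x_i)/x_i$ on an interval of length $x_i/M$. With $g(a)=(1+a)\ln(1+a)-a\ln a$, we have

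$$H=\sum_ix_i\,g(\psi_i)=M\int_0^1g(\psi(s))\,ds.$$

Also, $c_0(x_i,x_j,x_k)$ is $2x_ix_jx_k$ times the sum of the two smallest of $\psi_i,\psi_j,\psi_k$. A point $s$ is exceeded by at least one of two independent uniform points of $[0,1]$ with probability $1-s^2$. Therefore

$$E_0=M^3J,\qquad\text{where }J=\int_0^1\psi(s)(1-s^2)\,ds.$$

The ratio in (3) is thus $J^{-1/2}\int_0^1 g(\psi)$.

By concavity of $g$, for every $\theta>0$,

$$g(a)\le\theta a-\ln(1-e^{-\theta}),$$

with equality at $a=1/(e^\theta-1)$. Taking $\theta=\lambda(1-s^2)$ and integrating gives $\int g(\psi)\le\lambda J+\Phi(\lambda)$. The function $\Phi$ decreases continuously from $\infty$ to $0$, so we can choose $\lambda$ with $\lambda J=\Phi(\lambda)$. The ratio is then at most $2\sqrt{\lambda\Phi(\lambda)}$.

Conversely, fix $\lambda$ and take $\psi(s)=1/(e^{\lambda(1-s^2)}-1)$. Then $J\le1/\lambda$ and

$$\int g(\psi)=\lambda J+\Phi(\lambda)\ge2\sqrt{\lambda\Phi(\lambda)\,J}.$$

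Approximate $\psi$ from below by nonnegative, nondecreasing step functions with rational values and breakpoints. Both integrals converge, by dominated convergence. Each such step function comes from a profile: for a step of height $a$ and length $l$, take a number of entries $1/(1+a)$ proportional to $l(1+a)$. Hence $\gamma_0\ge2\sqrt{\lambda\Phi(\lambda)}$. ∎

### 2.4. *A Lower Bound from Profiles*

THEOREM 2.2. *If $m\to\infty$ and $n/\sqrt m\to\infty$ then*

$$f(n,m)\ge n\,e^{(\gamma-o(1))\sqrt m},\qquad f_0(n,m)\ge n\,e^{(\gamma_0-o(1))\sqrt m}.$$

*The second bound is achieved by triples displayed by a rooted tree.*

*Proof.* Fix a profile $x$ with $H>0$, and fix $0<\varepsilon<1$. Put $N=\lfloor(1-\varepsilon)\sqrt{mM/E}\rfloor$. A **block** contains, for each index $i$, $N$ elements labelled with the probability $x_i$. It has size $O(\sqrt m)=o(n)$, so $X$ contains $\Omega(n/\sqrt m)$ disjoint blocks.

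On three elements of one block, use a pattern of weights that attains $c$. If $u,v$ lie in one block and $z$ lies outside it, put $w(uv|z)=1$. Give all remaining triples weight $-1$. This is an isolation weighting.

Choose a subset $A$ of one block by including its elements independently with their probabilities. The mean of $\kappa_1(A)$ is at most $N^3E$. Its variance is $O(N^5)$, since disjoint 3-sets contribute independently. The variables $|A|$ and $-\ln\Pr(A)$ have means $NM$ and $NH$, and variances $O(N)$. By Chebyshev's inequality, with probability at least $1/2$,

$$\kappa_1(A)\le(1+o(1))N^3E,\qquad|A|=(1+o(1))NM,\qquad\Pr(A)\le e^{-NH+o(N)}.$$

At least $e^{NH-o(N)}$ subsets of the block therefore have these three properties. As $N^2E/M\le(1-\varepsilon)^2m$, they satisfy (2) for large $m$. Summing over the blocks, and then varying $x$ and $\varepsilon$, gives the first bound.

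For the second, use $c_0$ and $E_0$. Order each block by decreasing probability. Among three of its elements, the likeliest pair to enter alone is the first two. We may therefore use the triples of a caterpillar on each block. Any rooted tree having these caterpillars as disjoint subtrees displays all triples of weight $1$. ∎

## 3. BOUNDS AND CONSTRUCTIONS FOR SPLITS

We first show that every example for clusters yields one for splits. Upper bounds then need to be proved only for splits.

### 3.1. *Definitions*

A **split** $A|B$ is a bipartition of $X$ with at least two elements on each side. Two splits $A|B$ and $C|D$ are **incompatible** if $A\cap C$, $A\cap D$, $B\cap C$ and $B\cap D$ are all nonempty. Pairwise compatible splits correspond to edges of one tree [7], so there are fewer than $n$ of them.

A **quartet** $uv|zy$ is an unordered pair of disjoint pairs. We write $q(A|B)$ for the set of quartets with one pair in $A$ and the other in $B$. A **separation weighting** $\omega$ satisfies $\omega(uv|zy)+\omega(uz|vy)\le0$ for all distinct $u,v,z,y$. As in [6], a dissimilarity $\delta$ has the separation weighting

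$$\beta_\delta(uv|zy)=\tfrac12\bigl(\min\{\delta(u,z)+\delta(v,y),\ \delta(u,y)+\delta(v,z)\}-\delta(u,v)-\delta(z,y)\bigr).$$

DEFINITION OF $m$-CLEAN SPLITS.

(i) A split $A|B$ is **$m$-clean** for a separation weighting if $\operatorname{avmin}(q(A|B),m(|A|-1)(|B|-1))>0$.

(ii) A **quartet set** $Q$ contains at most one quartet on any four elements. A split $A|B$ is **$m$-clean** for $Q$ if $|q(A|B)-Q|<m(|A|-1)(|B|-1)/2$.

The case $m=1$ of (i) gives the clean splits, and (ii) is the criterion of hypercleaning. Let $F(n,m)$ and $F_0(n,m)$ be the maximum numbers of $m$-clean splits in the two cases. Write $\kappa_t(A|B)$ for the total cost of $q(A|B)$. By Lemma 2.1, (i) says that

$$\kappa_t(A|B)<m(|A|-1)(|B|-1) \tag{4}$$

for some $t>0$. Definition (ii) is (4) with weights $\pm1$ and $t=1$, so $F_0\le F$.

LEMMA 3.1. *We have $f(n,m)\le F(n+1,m)$ and $f_0(n,m)\le F_0(n+1,m)$.*

*Proof.* Given an isolation weighting $w$, add a new element $*$ to $X$. For distinct $u,v,z,y\in X$, put $\omega(uv|z*)=w(uv|z)$ and

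$$\omega(uv|zy)=\max\bigl\{\min\{w(uv|z),w(uv|y)\},\ \min\{w(zy|u),w(zy|v)\}\bigr\}.$$

Take two different quartets on the same four elements of $X$, and one pair from each. These pairs have the form $\{a,b\}$ and $\{a,b'\}$. The minima belonging to them are at most $w(ab|b')$ and $w(ab'|b)$, whose sum is nonpositive. For quartets containing $*$, the required inequality is the one satisfied by $w$. Hence $\omega$ is a separation weighting, and its values are $\pm1$ if those of $w$ are.

Let $A$ be a cluster and put $B=(X-A)\cup\{*\}$. For $u,v\in A$ and $z,y\in X-A$, the cost of $uv|zy$ is at most the sum of the costs of $uv|z$ and $uv|y$. Each $z\in X-A$ lies in $|B|-1$ pairs of $B$. Thus $\kappa_t(A|B)\le(|B|-1)\kappa_t(A)$, and (2) implies (4) with the same $t$. ∎

### 3.2. *Tournaments and Frames*

Given a linear order of $X$, an **inversion** of a set $A$ is a pair $z\notin A$, $u\in A$ with $z$ before $u$.

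LEMMA 3.2. *Order the vertices of a tournament on $X$ by nondecreasing indegree. If $k$ arcs lead from $B=X-A$ to $A$, then $A$ has at most $8k$ inversions.*

*Proof.* Let $b(x)$ be the number of these $k$ arcs that meet $x$. For $u\in A$, let $d(u)$ be its outdegree within $A$. For $z\in B$, let $d(z)$ be its indegree within $B$. The indegrees of $u$ and $z$ in the whole tournament are $|A|-1-d(u)+b(u)$ and $|A|-b(z)+d(z)$. An inversion therefore satisfies

$$d(u)+d(z)+1\le b(u)+b(z).$$

If $b(u)\ge b(z)$, then $d(z)\le2b(u)-1$. In any tournament, at most $2i+1$ vertices have indegree at most $i$, as one sees by counting the arcs among them. So $u$ lies in at most $4b(u)$ inversions of this kind. Symmetrically, $z$ lies in at most $4b(z)$ inversions with $b(z)>b(u)$. The total is at most $8k$. ∎

LEMMA 3.3. *Fix a linear order of $X$ and integers $j\ge1$, $h\ge0$. Let $W$ consist of the elements in positions $j-h+1,\dots,j+h$. As $A$ ranges over the $j$-sets with at most $k$ inversions, the number of different sets $A-W$ is at most*

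$$\exp\bigl(2\theta k+2e^{-\theta h}/\theta\bigr)\qquad\text{for every }\theta>0.$$

*Proof.* Let the members of $A$ after position $j$ have positions $j+a_i$. Let the nonmembers up to position $j$ have positions $j+1-a'_i$. The two lists have the same length, and the number of inversions is $\sum_i(a_i+a_i'-1)$. Each list is therefore a set of positive integers with sum at most $k$.

The set $A-W$ is determined by the entries exceeding $h$. For each list, the number of possibilities for these entries is at most

$$e^{\theta k}\prod_{a>h}(1+e^{-\theta a})\le\exp\bigl(\theta k+e^{-\theta h}/\theta\bigr).\qquad∎$$

Now fix a separation weighting $\omega$. For distinct $v,y\in X$ we define a tournament $T_{vy}$ on $X$ in which $v$ is a source and $y$ is a sink. For other elements $u,z$, it contains the arc $u\to z$ whenever $\omega(uv|zy)>0$. The separation inequality ensures that no pair receives both arcs. The remaining pairs are oriented arbitrarily, subject to $T_{yv}$ being the reverse of $T_{vy}$. Fix an indegree order for each $T_{vy}$.

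For $v\in A$ and $y\in B$, let $b_{vy}(A)$ be the number of arcs of $T_{vy}$ from $B$ to $A$. Call the split $A|B$ a **candidate** if

$$\sum_{v\in A,\ y\in B}b_{vy}(A)\le4m|A||B|. \tag{5}$$

An arc $z\to u$ counted by $b_{vy}(A)$ gives a quartet $uv|zy\in q(A|B)$ of nonpositive weight. Each quartet arises at most four times in this way. By Lemma 2.1, every $m$-clean split is a candidate.

A **frame** is a triple $(v,y,j)$. It **fits** $A$ if $|A|=j$ and $A$ has at most $64m$ inversions in the order of $T_{vy}$. We shall use two facts.

(a) *If $A|B$ is a candidate, then $(v,y,|A|)$ fits $A$ for at least half of the pairs $(v,y)\in A\times B$.* Indeed, at least half have $b_{vy}(A)\le8m$, and Lemma 3.2 applies to them.

(b) *A frame fits at most $P=e^{32\sqrt m}$ sets.* This is Lemma 3.3 with $h=0$ and $\theta=1/(8\sqrt m)$.

### 3.3. *The Number of $m$-Clean Splits*

There are about $n^3$ frames, but the next lemma shows that they contribute only a factor $O(mn)$. Call a split **large** if both sides have at least $264m$ elements, and **small** otherwise.

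LEMMA 3.4. *Let $\mathcal S$ be a collection of candidates, and suppose that every frame fits at most $G$ sides of members of $\mathcal S$. Then each large member of $\mathcal S$ is incompatible with $O(mG)$ large members, and $|\mathcal S|=O(mnG)$.*

*Proof.* By (a), the number of members whose smaller side has size $j$ is at most

$$\frac{n^2G}{j(n-j)/2}\le\frac{4nG}{j}. \tag{6}$$

Hence there are $O(mnG)$ small members.

Let $A|B$ and $C|D$ be incompatible large candidates. Put $U=A\cap C$, $V=A\cap D$, $Y=B\cap C$ and $Z=B\cap D$. For $u\in U$ and $z\in Z$, every arc of $T_{uz}$ between $V$ and $Y$ is counted by $b_{uz}(A)$ or by $b_{uz}(C)$. Let $n_1\ge n_2\ge n_3\ge n_4\ge1$ be the sizes of the four sets. By (5),

$$n_1n_2n_3n_4\le4m(|A||B|+|C||D|)\le32m\,n_1n_2.$$

Thus $n_3+n_4\le n_3n_4+1\le33m$. The two smallest sets cannot together form a side of a large split. After exchanging $C$ and $D$ if necessary, they are $V$ and $Y$, and so $|A\triangle C|\le33m$.

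Now fix $C|D$. At most $|V||B|+|A||Y|\le|A||B|/4$ pairs of $A\times B$ lie outside $C\times D$. Also $|A|\ge\frac78|C|$ and $|B|\ge\frac78|D|$. By (a), the frame $(v,y,|A|)$ fits $A$ for at least $|A||B|/4\ge|C||D|/8$ pairs $(v,y)\in C\times D$. There are at most $66m+1$ possible values of $|A|$. Double counting shows that there are at most $8(66m+1)G$ possible splits $A|B$.

Finally, take a maximal pairwise compatible collection of large members. It has fewer than $n$ splits, and every other large member is incompatible with one of them. ∎

THEOREM 3.1. *There are absolute constants $\alpha_1,\alpha_2>0$ such that, for $n\ge8$ and $1\le m\le n^2$, each of $f_0,f,F_0,F$ lies between $\alpha_1n\,2^{\alpha_1\sqrt m}$ and $n\,2^{\alpha_2\sqrt m}$.*

*Proof.* Lemma 3.4 with $G=P$ bounds the number of candidates, and hence $F$. Proposition 2.1 bounds $f_0$ from below. The other bounds follow from Lemma 3.1, the inequalities $f_0\le f$ and $F_0\le F$, and monotonicity in $m$. ∎

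### 3.4. *The Constant in the Exponent*

We now show that the examples of Theorem 2.2 are best possible. Lemma 3.3 lets us confine the variation among the splits to $O(\sqrt m)$ elements. After conditioning on a few of these, the others behave almost independently, and their probabilities form a profile.

Let $A$ be a random set, let $W$ be a nonempty finite set, and let $I\subseteq W$. Condition on the value $\sigma$ of $A\cap I$. For $u,v,z\in W$, let $\Delta^\sigma(u,v,z)$ be the total variation distance between the joint law of their three membership indicators and the product of its marginals. Let $\Delta^\sigma$ be the average of this distance over $W^3$.

LEMMA 3.5 (cf. [1, 15]). *For every integer $\ell\ge1$ there is $I\subseteq W$ with $|I|\le\ell$ and $\mathbb E_\sigma\Delta^\sigma\le\sqrt{2/\ell}$.*

*Proof.* Choose $u_1,u_2,\dots$ independently and uniformly from $W$, and let $\xi_i$ be the indicator of $u_i\in A$. Let $a_s$ be the entropy of $\xi_{s+1}$ given $\xi_1,\dots,\xi_s$, averaged over the choice of the $u_i$. Then $\ln2\ge a_0\ge a_1\ge\dots\ge0$. Hence some $s<\ell$ has $a_s-a_{s+2}\le(2\ln2)/\ell$.

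Given $\xi_1,\dots,\xi_s$, consider the relative entropy of the law of $(\xi_{s+1},\xi_{s+2},\xi_{s+3})$ with respect to the product of its marginals. By the chain rule, its mean is

$$3a_s-(a_s+a_{s+1}+a_{s+2})\le(4\ln2)/\ell.$$

Fix $u_1,\dots,u_s$ for which the mean is no larger, and let $I$ be the set of these elements. Pinsker's inequality and Jensen's inequality give the result. ∎

LEMMA 3.6. *Fix $L,\eta>0$, and let $m\to\infty$ and $n/\sqrt m\to\infty$. Suppose that $1\le|W|\le L\sqrt m$ and $\eta\sqrt m\le j\le n/2$. Let $\mathcal A$ be a collection of $j$-sets $A$, all with the same difference $A-W$, such that each $A|(X-A)$ is $m$-clean. Then $\ln|\mathcal A|\le(\gamma+o(1))\sqrt m$, uniformly in $\omega$, $W$, $j$ and $\mathcal A$. For a quartet set, $\gamma$ can be replaced by $\gamma_0$.*

*Proof.* Let $K$ be the common difference $A-W$, and put $Z=X-K-W$. Then $|Z|\ge n-j-|W|=(1-o(1))(n-j)$. Let $\mathcal T$ consist of the 3-subsets of $K\cup W$ with at least two elements in $W$. With $\Lambda=L^2(1+L/\eta)$,

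$$|\mathcal T|\le|W|^2(j+|W|)\le\Lambda mj. \tag{7}$$

Fix an integer $\ell\ge1$.

We first simplify the costs. For $T\in\mathcal T$ and $y\in Z$, consider the three quartets on $T\cup\{y\}$, and designate one of largest weight. Let $\tau$ be the positive part of that weight, and put $\varphi_{T,y}(t)=\min\{1,\tau/t\}$. The other two weights are at most $-\tau$. The three costs are therefore at least

$$1-\varphi_{T,y}(t),\qquad1+\varphi_{T,y}(t),\qquad1+\varphi_{T,y}(t),$$

with the designated quartet first. Call these the reduced costs. For a quartet set we have $t=1$, and the same inequalities hold with $\varphi_{T,y}=1$; in that case we use this value instead.

For $T=\{u,v,z\}$, let $e_t(uv|z)$ be the reduced cost of $uv|zy$, averaged over $y\in Z$. The three values of $e_t$ on $T$ form a convex combination of $(1,1,1)$ and the permutations of $(0,2,2)$. For a quartet set only the latter occur. Let $e_t(A)$ be the sum of $e_t(uv|z)$ over the triples of $r(A)$ with $\{u,v,z\}\in\mathcal T$. The quartets involved are distinct members of $q(A|X-A)$. By (4), each $A\in\mathcal A$ has a value $t=t(A)$ with

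$$e_t(A)\le\frac{mj(n-j)}{|Z|}\le(1+o(1))mj.$$

Next we remove the dependence of $t$ on $A$. Put $\Psi(t)=|Z|^{-1}\sum_{T,y}\varphi_{T,y}(t)$, which lies in $[0,\Lambda mj]$. Every $\varphi_{T,y}$ is nonincreasing in $t$, so

$$|e_t(A)-e_{t'}(A)|\le|\Psi(t)-\Psi(t')|.$$

Divide $[0,\Lambda mj]$ into $\ell$ equal intervals, and choose one that contains $\Psi(t(A))$ for the most sets $A$. We obtain $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge|\mathcal A|/\ell$, and a single $t$, such that

$$e_t(A)\le(1+\Lambda/\ell+o(1))\,mj\qquad\text{for all }A\in\mathcal A'. \tag{8}$$

Now let $A$ be uniform on $\mathcal A'$, and take $I$ from Lemma 3.5. Given $\sigma=A\cap I$, let $x^\sigma$ be the profile with entries $\Pr(u\in A\mid\sigma)$ for $u\in K\cup W$. Then $M(x^\sigma)=j$.

Consider $T=\{u,v,z\}\in\mathcal T$. If its elements entered $A$ independently with these probabilities, its expected contribution to $e_t(A)$ would be at least $c(x^\sigma_u,x^\sigma_v,x^\sigma_z)$. The contribution lies in $[0,2]$. So if $T\subseteq W$, its true conditional expectation falls short of this value by at most $2\Delta^\sigma(u,v,z)$. If $u,v\in W$ and $z\in K$, only the joint law of $u$ and $v$ matters. The shortfall is then at most $2\Delta^\sigma(u,v,z')$ for every $z'\in W$. By (7), the shortfalls sum to at most $2\Lambda mj\,\Delta^\sigma$.

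The other 3-subsets of $K\cup W$ have two entries equal to $1$ and contribute nothing to $E(x^\sigma)$. A term of $E(x^\sigma)$ with a repeated index vanishes unless that index is in $W$. Such terms contribute $O(|W|(j+|W|))=o(mj)$ in total. With (8), this gives

$$E(x^\sigma)\le\bigl(1+\Lambda/\ell+2\Lambda\Delta^\sigma+o(1)\bigr)mj.$$

The entropy of $\sigma$ is at most $\ell\ln2$. By subadditivity and (3), the entropy of $A$ given $\sigma$ is at most $H(x^\sigma)\le\gamma\sqrt{E(x^\sigma)/j}$. Jensen's inequality now yields

$$\ln|\mathcal A|\le\ln\ell+\ell\ln2+\gamma\sqrt m\,\Bigl(1+\Lambda/\ell+2\Lambda\sqrt{2/\ell}+o(1)\Bigr)^{1/2}.$$

Since $\ell$ is arbitrary, the first claim follows. For a quartet set the same argument applies with $c_0$, $E_0$ and $\gamma_0$. ∎

THEOREM 3.2. *Let $m\to\infty$ and $n/\sqrt m\to\infty$. Then $f(n,m)$ and $F(n,m)$ are both $n\,e^{(\gamma+o(1))\sqrt m}$, while $f_0(n,m)$ and $F_0(n,m)$ are both $n\,e^{(\gamma_0+o(1))\sqrt m}$. The estimate for $F_0$ remains true if the maximum is restricted to quartet sets of binary trees.*

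*Proof.* Theorem 2.2 and Lemma 3.1 give the lower bounds. If the triples of weight $1$ are displayed by a rooted tree, then the quartets of weight $1$ in Lemma 3.1 are displayed by that tree with $*$ attached at the root. Passing to all quartets of a binary refinement can only remove errors.

By Lemma 3.1, it remains to bound $F$ and $F_0$ from above. Consider the sides of $m$-clean splits that are fitted by one frame $(v,y,j)$. Reversing the order and taking complements preserves inversions, so we may assume that $j\le n/2$.

Fix $\varepsilon>0$. Apply Lemma 3.3 with $k=64m$, $\theta=\varepsilon/\sqrt m$ and $h=\lfloor L\sqrt m/2\rfloor$. If $L$ is large in terms of $\varepsilon$, the sides fall into at most $e^{130\varepsilon\sqrt m}$ classes, on each of which $A-W$ is constant. Here $|W|\le L\sqrt m$.

Choose $0<\eta<L$ with $\eta\ln(eL/\eta)\le\gamma_0$. If $j<\eta\sqrt m$, a class has at most

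$$\sum_{i\le\eta\sqrt m}\binom{|W|}{i}\le(eL/\eta)^{\eta\sqrt m}\le e^{\gamma_0\sqrt m}$$

members. Otherwise Lemma 3.6 bounds its size. We may therefore take $G=e^{(\gamma+130\varepsilon+o(1))\sqrt m}$ in Lemma 3.4, with $\gamma_0$ in place of $\gamma$ for a quartet set. Since $\varepsilon$ is arbitrary, the upper bounds follow. ∎

### 3.5. *Construction of $m$-Clean Splits*

The proof of Theorem 3.1 leads to an algorithm, whose pseudocode is in the Appendix. As in [6], arithmetic operations and comparisons on weights take unit time. The first lemma is the method of [6, Lemma 3.2], with longer lists.

LEMMA 3.7. *Given pairwise compatible splits, we can decide which of them are $m$-clean in $O(mn^4)$ time.*

*Proof.* Represent the splits by a tree with $O(n)$ nodes. A quartet belongs to $q(A|B)$ exactly when the paths spanned by its two pairs are disjoint and the path joining them contains the edge of $A|B$. Using a table of medians, place all such quartets in buckets indexed by the ends $\{p,p'\}$ of the joining path. Keep the $k=mn^2$ lightest quartets in each bucket, by linear time selection [4]. This takes $O(n^4)$ time.

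For each node $p$, root the tree at $p$. A post-order traversal finds, for every edge, the $k$ lightest quartets in the buckets $\{p,p'\}$ with $p'$ below that edge. This takes $O(nk)$ time for each $p$. For a given edge, merge these lists over the nodes $p$ on one fixed side of it. In $O(nk)$ time we obtain the $k$ lightest quartets of its split, which determine whether it is $m$-clean. For a quartet set these lists also decide whether the number of errors is below the threshold. ∎

THEOREM 3.3. *The $m$-clean splits of a separation weighting, or of a quartet set, can be listed in $2^{O(\sqrt m)}n^4$ time.*

*Proof.* All tournaments $T_{vy}$, with their indegrees and orders, can be computed in $O(n^4)$ time. For every frame, generate the sets that it fits from the pairs of lists in the proof of Lemma 3.3. This produces at most $Pn^3$ bit vectors of length $n$, which we radix sort. Retain each set $A$ with $2\le|A|\le n/2$ that occurs at least $|A|(n-|A|)/2$ times. By (a), a side of every candidate is retained. As in (6), at most $4nP/j$ retained sets have size $j$.

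For a set $A$ of size $j$, the number $b_{vy}(A)$ is the sum of the indegrees of its members in $T_{vy}$, minus $\binom j2$. Condition (5) can therefore be tested in $O(j^2n)$ time. Over all retained sets this takes

$$\sum_j(4nP/j)\,O(j^2n)=O(Pn^4)$$

time. We now have the $O(mnP)$ candidates.

A small candidate has $O(m^2n^2)$ quartets and is tested directly. For the large candidates, construct the incompatibility graph, using $O(n)$ time per pair. By Lemma 3.4 its maximum degree is $O(mP)$. Greedy colouring divides them into $O(mP)$ compatible collections, and we apply Lemma 3.7 to each. ∎

If quartets with repeated elements are included, as in [6], each candidate has only $O(n^3)$ further quartets. They can be examined within the same time bound.

COROLLARY 3.1. (i) *For $m=m(n)$, the $m$-clean splits of every separation weighting can be listed in time polynomial in $n$ if and only if $m=O(\log^2n)$. The same holds for quartet sets.*

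(ii) *The clean splits of a separation weighting can be constructed in $O(n^4)$ time, and every deterministic algorithm needs $\Omega(n^4)$ time.*

*Proof.* Part (i) follows from Theorem 3.3, the lower bound of Theorem 3.1, and monotonicity in $m$. The upper bound in (ii) is the case $m=1$.

For the lower bound, give weight $1$ to the $\Omega(n^4)$ quartets of a balanced split and weight $-1$ to all others. This split is clean. Lowering any one of its weights sufficiently gives a separation weighting for which it is not clean. Hence all of these weights must be read. ∎

### 3.6. *Existence of $m$-Clean Splits*

THEOREM 3.4. *Fix $\varepsilon>0$. Given an integer-valued metric $\delta$ on $n$ points and a positive integer $m\le n^\varepsilon$, it is NP-complete to decide whether $\beta_\delta$ has an $m$-clean split.*

*Proof.* A given split can be tested in polynomial time. For hardness we use the following NP-complete problem [9].

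SIMPLE MAX CUT

*Instance:* A graph on a set $W$ of $p$ vertices, and an integer $0\le g\le\binom p2$.

*Question:* Is there a bipartition of $W$ that leaves at most $g$ edges uncut?

Put $m=\binom p2+2g+1$. Let $X$ be the disjoint union of $W$ and two sets $L,R$ of size $N$. Choose $N$, polynomial in $p$, larger than $m^{1/\varepsilon}$ and than a sufficiently large constant times $p^3$.

For distinct points, let $\delta$ be $0$ within $L$ and within $R$, $2$ between $L$ and $R$, and $1$ between $W$ and $L\cup R$. Within $W$, let it be $12$ on edges and $4$ on nonedges. Adding $12$ to all these values gives a metric and leaves $\beta_\delta$ unchanged. For a split $A|B$, put $k=m(|A|-1)(|B|-1)$.

Suppose that the split divides $L$, say with $l\in L\cap A$ and $|L\cap B|\ge N/2$. Two points of $L$ are equidistant from every other point. Hence each quartet $la|l'b\in q(A|B)$ with $l'\in L$ has nonpositive weight. There are at least $(|A|-1)(|B|-1)N/4\ge k$ of these, so the split is not $m$-clean. The same applies to $R$. If $A\subseteq W$, there are $\binom{|A|}2\binom N2\ge k$ negative quartets $uu'|ll'$, and again the split is not $m$-clean.

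It remains to consider splits with $L\subseteq A$ and $R\subseteq B$. Write $l,l'$ for points of $L$, $r,r'$ for points of $R$, and $u,u'$ for points of $W$. The quartets of the split have the following weights:

- $ll'|rr'$ has weight $2$;
- $ll'|ur$ and $lu|rr'$ have weight $1$;
- $lu|u'r$ has weight $0$;
- $ll'|uu'$ and $uu'|rr'$ have weight $-5$ if $uu'$ is an edge, and $-1$ otherwise.

The other $O(p^3N)$ quartets have bounded weights.

We have $k=mN^2+O(p^3N)$. At most $\binom p2N^2+O(p^3N)<k$ weights are below $1$, and at least $pN\binom N2\ge k$ equal $1$. The $k$th smallest weight is therefore $1$. By the proof of Lemma 2.1, the split is $m$-clean exactly when $\kappa_1(A|B)<k$.

A separated pair of vertices of $W$ contributes $N^2$ to $\kappa_1(A|B)$. An unseparated pair contributes $6\binom N2$ if it is an edge and $2\binom N2$ otherwise. If the split leaves $g'$ edges uncut, then

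$$\kappa_1(A|B)=\Bigl(\tbinom p2+2g'\Bigr)N^2+O(p^3N).$$

By the choice of $N$, this is less than $k$ exactly when $g'\le g$. ∎

## 4. DISCUSSION

Compatibility is guaranteed for clean splits, but polynomial time listing survives until their bound has been multiplied by about $\log^2n$. Beyond that point the list itself can be too long, even for the quartets of a tree. Within that range, any polynomial time procedure for selecting a tree from the list remains polynomial overall.

Several questions remain. We have evaluated $\gamma_0$, but for $\gamma$ we have only the variational formula (3) and the bounds of Theorem 2.1, which place it between about $2.00$ and $2.32$. We have not determined the constant when $n$ has order $\sqrt m$, or when the weighting must come from a dissimilarity. The constant in the exponent of our running time is far larger than $\gamma$. Finally, the $\Omega(n^4)$ bound applies only to weightings given explicitly, so the clean splits of a dissimilarity may admit a faster algorithm.

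## APPENDIX: ALGORITHM

ALGORITHM 1 (*The $m$-clean splits of $\omega$*).

1. For all distinct $v,y$, construct $T_{vy}$ and sort $X$ by indegree.
2. For every frame, list the sets that it fits.
3. Radix sort these sets. Keep each $A$ with $2\le|A|\le n/2$ that occurs at least $|A|(n-|A|)/2$ times.
4. Keep the distinct splits $A|(X-A)$ that satisfy (5).
5. Test each small candidate directly.
6. Greedily colour the incompatibility graph of the large candidates, and test each colour class using Lemma 3.7.
7. Output the splits that pass.

## REFERENCES

1. B. Barak, P. Raghavendra, and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *in* "Proc. 52nd IEEE Symposium on Foundations of Computer Science," 2011.
2. V. Berry, D. Bryant, T. Jiang, P. Kearney, M. Li, T. Wareham, and H. Zhang, A practical algorithm for recovering the best supported edges of an evolutionary tree, *in* "Proc. 11th ACM–SIAM Symposium on Discrete Algorithms," pp. 287–296, 2000.
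3. V. Berry, T. Jiang, P. Kearney, M. Li, and T. Wareham, Quartet cleaning: Improved algorithms and simulations, *Lecture Notes Comput. Sci.* **1643** (1999), 313–324.
4. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, Time bounds for selection, *J. Comput. System Sci.* **7** (1973), 448–461.
5. G. S. Brodal, R. Fagerberg, A. Östlin, C. N. S. Pedersen, and S. S. Rao, "Computing Refined Buneman Trees in Cubic Time," Technical Report ALCOMFT-TR-03-73, 2003.
6. D. Bryant and V. Berry, A structured family of clustering and tree construction methods, *Adv. Appl. Math.* **27** (2001), 705–732.
7. P. Buneman, The recovery of trees from measures of dissimilarity, *in* "Mathematics in the Archaeological and Historical Sciences," pp. 387–395, Edinburgh Univ. Press, Edinburgh, 1971.
8. F. V. Fomin and M. Pilipczuk, Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph, arXiv:1301.7314, 2013.
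9. M. R. Garey, D. S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* **1** (1976), 237–267.
10. M. Hu, "A Collapsing Method for Efficient Recovery of Optimal Edges," Master's thesis, University of Waterloo, 2002.
11. V. Jain, F. Koehler, and A. Risteski, Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective, *in* "Proc. 51st ACM Symposium on Theory of Computing," 2019.
12. C.-C. Lin, A logarithm-free subexponential algorithm for minimum quartet inconsistency, arXiv:2611.01569, 2026.
13. V. Moulton and M. Steel, Retractions of finite distance functions onto tree metrics, *Discrete Appl. Math.* **91** (1999), 215–233.
14. M. Pilipczuk, Computing cutwidth and pathwidth of semi-complete digraphs via degree orderings, arXiv:1210.5363, 2012.
15. P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *in* "Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms," 2012.
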